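# Small Policy Graphs for Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning (MC-BRL) replaces a prior over MDPs by sampled hypotheses and passes the resulting POMDP to a point-based solver. Its guarantee is conditional on the solver returning a small policy. This paper determines how large a near-Bayes-optimal policy must be, and shows how to compute one. Suppose that the transition probabilities are affine in $d$ unknown parameters. Let $n$ be the product of the number of states, the number of actions and the horizon $H$. For every prior with a density, a point-based algorithm finds a near-Bayes-optimal policy graph in time $n^{O(d)}$, up to a factor independent of $n$. It assumes no conjugacy, mixing, identifiability or lower bound on transition probabilities. The exponent is optimal: $n^{\Omega(d)}$ nodes can be necessary under the uniform prior. For arbitrary priors, and hence for polynomial parameterizations, the bound at fixed $d$ grows only by a factor $H^{O(\ln\ln H)}$.

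## 1. Introduction

Bayesian reinforcement learning (BRL) defines the best way to explore an unknown world, but that policy is hard to compute. It is the solution of a partially observable Markov decision process (POMDP) whose hidden state is the model (Duff, 2002). Outside conjugate families, even writing down a belief is difficult.

Wang et al. (2012) addressed this with MC-BRL, which draws hypotheses from the prior once and solves the discrete POMDP that they define. Their error bound grows with the number of nodes in the computed policy graph. It leaves open when a small graph exists and whether a solver can find it. Their experiments suggest an answer: the method does well with a few unknown parameters and poorly with forty.

Few parameters do not imply few statistics, however. When one parameter affects many transitions in different ways, the posterior is a product of up to $H$ different factors. Its width ranges over many scales, and its factors may vanish on the parameter set. To our knowledge, no polynomial-time approximation was known for such models, even with a single parameter.

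We show that the number of parameters governs both policy size and planning time. With $d$ parameters, $\Theta(d\log n)$ bits of memory are sufficient and, in the worst case, necessary for near-Bayes-optimal behavior at fixed accuracy. The policy is computed from prior samples by point-based backups on an explicit belief set. The main idea is that the beliefs need not track the posterior accurately at every step. It is enough that they bound the likelihood from below and lose little *in total* at the true parameter.

## 2. Background

### 2.1. BRL as a Planning Problem

The MDP has finite state and action sets $S$ and $A$, a known initial state $s_0$, known rewards $R(s,a,s')\in[0,1]$, and discount factor $\gamma$. The parameter $\theta$ lies in a convex body $\Theta\subset\mathbb R^d$ and is drawn once from a prior $b^0$. Each transition probability
$$\ell_{sas'}(\theta)=\Pr(s'\mid s,a,\theta)$$
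is affine in $\theta$. This includes tied parameters (Poupart et al., 2006) and linear mixture models (Ayoub et al., 2020). We assume that we can sample from $b^0$ and that we know the range of each $\ell_{sas'}$ on $\Theta$.

The value $V_\pi$ of a policy is $(1-\gamma)$ times its expected discounted reward, averaged over $b^0$. The Bayes-optimal policy $\pi^\star$ maximizes it over all history-dependent policies. For an accuracy $\epsilon\le 1/100$, put
$$H=\max\{16,\lceil\ln(1/\epsilon)/(1-\gamma)\rceil\},\qquad n=|S||A|H.$$

A *policy graph* is a finite automaton. Each node specifies an action, and the observed next state determines the next node. Its size is the number of nodes.

### 2.2. Related Works

General planners for BRL are exponential in some large quantity. Dynamic programming on counts is exponential in the number of distinct likelihood functions. Tree search (Kearns et al., 2002; Guez et al., 2012) is exponential in the horizon in the worst case. Belief grids are exponential in the number of hypotheses (Arumugam & Singh, 2022).

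With unrestricted hypotheses, exact planning is PSPACE-hard (Steimle et al., 2021). Bordais & Raskin (2026) give space-bounded approximation algorithms for that setting.

Point-based methods (Pineau et al., 2003) are efficient when the reachable beliefs have a small cover (Hsu et al., 2007; Lee et al., 2018). These analyses pay for the covering error at every step, and they do not bound the cover for parametric models. Sample bounds exponential in the parameter dimension are known (Rimon et al., 2022). Our sampling step is routine, and our contribution is the planning.

Approximate sufficient statistics have been studied for passive inference (Huggins et al., 2017; Hayashi & Tan, 2018). We borrow the polynomial approximation of log-likelihoods from the first of these works. Here the data are chosen adaptively, and the logarithm may be singular.

Several other tools have known origins:

- shrinking the parameter set toward a point (Blum & Kalai, 1999);
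- rare updates of a confidence set (Abbasi-Yadkori et al., 2011);
- barycentric spanners (Awerbuch & Kleinberg, 2008);
- online sampling of quadratic terms (Cohen et al., 2016);
- the optimism of splitting a belief (Lovejoy, 1991).

Our lower bound is in the spirit of space bounds for streaming regression (Clarkson & Woodruff, 2009).

## 3. Point-Based MC-BRL

### 3.1. Belief Set

We describe an unnormalized belief by a nonnegative function on $\Theta$, which reweights the sampled hypotheses.

Rescale each nonconstant transition probability $\ell$ to a function $\hat\ell$ with range $[0,1]$ on $\Theta$. A *frame* is a tuple $\phi=(\phi_1,\dots,\phi_d)$ of local coordinates. Each coordinate is either zero or of the form $(\hat\ell-c)/(c'-c)$, where $0\le c<c'\le1$ are multiples of $1/(H+1)$. There are $n^{O(d)}$ frames.

The belief set $\mathcal F$ consists of the functions
$$f=\mathbf 1\{\|\phi\|_\infty\le\Lambda,\ Q(\phi)\le\tfrac14\}\;e^{\lambda(\phi)+P(\phi)}\prod_i u_i(\phi)_+ .\tag{1}$$
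Here $\lambda$ is affine, with coefficients on a fine grid. The polynomials $P,Q$ and the few affine factors $u_i$ have coefficients on coarse grids. Section A.1 specifies the grids, the bound $\Lambda$, a small number $\sigma$, and an integer $U$.

### 3.2. Algorithm

Sample $K$ hypotheses independently from $b^0$. For functions $g,\alpha$ on the sample, let $\langle g,\alpha\rangle$ be the sample average of $g\alpha$.

The graph has a node $(t,s,r,f)$ for every $0\le t\le H$, $s\in S$, $0\le r\le U$ and $f\in\mathcal F$. Each node $v$ carries a vector $\alpha_v$, which is zero when $t=H$.

A *link* into $(t,s,r)$ consists of a node $v=(t,s,r,\cdot)$, a node $v'=(t,s,r-1,\cdot)$, and a bias $p\le\frac12$ that is a multiple of $1/(4H)$. The agent follows it by tossing a coin of bias $p$, moving to $v'$ on heads and to $v$ on tails. If $r=0$, then $p=0$ and $v'$ is absent. We give the link the slightly optimistic vector
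$$\beta=\max_{(1-\sigma)p\,\le\, p'\le\, p}\big[(1-p')\alpha_v+p'\alpha_{v'}\big],\tag{2}$$
where the maximum is taken separately for each hypothesis.

The offline computation has three steps.

1. For $t=H-1,\dots,0$, back up every node $(t,s,r,f)$. That is, choose an action $a$, and for each $s'$ a link into $(t+1,s',r)$, to maximize $\langle f,\alpha\rangle$, where
$$\alpha=\sum_{s'}\ell_{sas'}\big[(1-\gamma)\gamma^tR(s,a,s')+\beta_{s'}\big].$$
For a given $a$, the links can be optimized separately.
2. Start at the node $(0,s_0,U,\cdot)$ that maximizes $\langle1,\alpha\rangle$.
3. Fix the coins one at a time, each to the outcome with the larger actual $H$-step value on the sample.

After $H$ steps the policy acts arbitrarily. The result is a deterministic policy graph $\hat\pi$.

### 3.3. Generalization to Nonlinear Models

The algorithm sees hypotheses only through their transition tables. If a family of tables spans an affine space of dimension $d$, we may take $\Theta$ to be its closed convex hull. This covers an explicit list of MDPs of low affine rank. It also covers transitions that are polynomials of degree $r$ in $p$ physical parameters, with $d<\binom{p+r}{r}$. The induced prior usually has no density on $\Theta$, so we analyze arbitrary priors as well.

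## 4. Theoretical Analysis

We count real arithmetic operations, comparisons and evaluations of $\exp$ at unit cost. The proofs are in the supplementary material below.

**Theorem 1.** *Let $\zeta\in(0,1)$. With $K=(H/\epsilon)^{O(d)}\ln(2/\zeta)$ samples, the algorithm returns a policy graph satisfying*
$$V_{\pi^\star}-V_{\hat\pi}\le17\epsilon$$
*with probability at least $1-\zeta$. For suitable choices of $\mathcal F$, the graph has size at most $\mathcal T$ and the running time is at most $\mathcal T\ln(2/\zeta)$, where $\mathcal T$ is as follows.*

*(a) Suppose that $b^0$ has a density relative to the uniform distribution on $\Theta$, and that this density exceeds a given $D\ge1$ with prior probability at most $\epsilon$. Then*
$$\mathcal T=n^{O(d)}\,2^{\operatorname{poly}(d,\,1/\epsilon,\,\ln D)}.$$

*(b) For every prior, $\mathcal T=n^{O(d)}\,H^{O(d^3\ln\ln H)}\,c(d,\epsilon)$ for some function $c$.*

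*(c) For every prior, $\mathcal T=n^{O(d)}\,2^{\operatorname{poly}(d,\,1/\epsilon,\,\ln H)}$.*

*All implicit constants are absolute.*

Every prior with a density satisfies (a) for some $D$. The exponent of $n$ depends on neither the accuracy nor the prior. Part (c) remains quasi-polynomial when $d$ is polylogarithmic in $n$.

The proof follows a shrinking region that contains the true parameter, and treats an observation according to how much its likelihood varies on that region.

- **Tiny variation.** The linear part of the log-likelihood goes into $\lambda$. The quadratic part is recorded only occasionally, with a large weight. The coins in (2) serve this purpose.
- **Moderate variation.** A Taylor polynomial goes into $P$. Its error term goes into $Q$, which removes the hypotheses where the expansion is invalid.
- **Large variation.** The likelihood is kept as a factor $u_i$ until the region has shrunk enough. Convexity limits the number of such factors.

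The coarse components change only polylogarithmically often in $H$, so they need few digits. The algorithm never computes the regions. They serve only to show that the backups have good choices available.

The exponent of $n$ cannot be improved beyond a constant factor.

**Theorem 2.** *For all integers $d\ge2$, $1\le r\le d/2$ and $q\ge2$, there is an affine model with the uniform prior on $[-1,1]^d$ such that*
$$1/(1-\gamma)=\Theta_d(q^2),\qquad |S||A|=O_d(q^{r+5}),$$
*and every policy graph $\pi$ with $V_{\pi^\star}-V_\pi\le\frac14$ has $\Omega_d(q^{rd/16})$ nodes.*

At constant $\epsilon$ we have $n=O_d(q^{8r})$, so the size is $\Omega_d(n^{d/128})$. Taking $r=1$ shows that the exponent of the horizon must be linear in $d$. Taking $r=\lfloor d/2\rfloor$ rules out a bound of the form $H^{O(d)}\operatorname{poly}(|S||A|)$. The reason is that an agent must remember which experiments it saw, as well as their outcomes. The theorem concerns policy graphs, and it does not bound the cost of other policy representations.

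## 5. Conclusion

Near-Bayes-optimal policy graphs for $d$ affine parameters have worst-case size $n^{\Theta(d)}$, and point-based backups on sampled hypotheses find them in comparable time. For this class of models, the condition in the MC-BRL guarantee can therefore always be met.

The factors independent of $n$ are large. We report no experiments and do not propose enumerating $\mathcal F$ in practice. We also do not know whether the factor $\ln\ln H$ in Theorem 1(b) is necessary. Finally, our proof uses the log-concavity of the likelihood, so it does not extend to worlds with hidden dynamic state.

# Supplementary Material

## A. Proof of Theorem 1

We work with the $H$-step return $G=(1-\gamma)\sum_{t<H}\gamma^tR_t\in[0,1]$, which costs at most $\epsilon$. Fix a deterministic policy $\pi$ that maximizes its prior expectation, and call that value $V_H^\star$.

Transitions whose probability is identically zero are ignored. Along a history $h$, write $\ell_t$ for the probability function of the $t$-th transition. Let $L_h=\prod_t\ell_t$ be the likelihood, which is log-concave.

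### A.1. Parameters

The free parameters are $B\ge2$, an even degree $k\ge2$, and a budget $\Delta$. They are chosen in A.5 and A.6. Put
$$\eta=\tfrac1{H+1},\quad J=\lceil d\log_2(H+1)\rceil+1,\quad \Lambda=4\sqrt{dJ},\quad \Gamma=25d^2\Lambda,\quad W=130Bd^3J,$$
$$\omega=\frac{\epsilon^2}{100W\Gamma^3},\quad \sigma=4\Gamma^2\omega^2,\quad U=\Big\lceil\frac{W}{\epsilon\omega^2}\Big\rceil,$$
$$\delta=\frac{\epsilon}{U(2U+1)},\quad \tau=(\epsilon/U)^{1/k},\quad m=\lfloor32Bd/\tau^2\rfloor .$$
Substitution gives
$$\sqrt\sigma\le\epsilon,\qquad 6U\sigma^{3/2}\le\epsilon,\qquad 2U\sigma^2\le\epsilon^2,\qquad U=O(B^3d^{30}\epsilon^{-5}\ln^6H).\tag{3}$$

For a polynomial $y$, let $\|y\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Let $\mathcal G(r,\xi,M)$ be the set of polynomials in $d$ variables, of degree at most $r$, whose coefficients are multiples of $\xi(1+d\Lambda)^{-r}$ of absolute value at most $M+2$. Rounding the coefficients of $y+c+\xi/2$ gives the following fact.

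**Rounding.** If $\deg y\le r$, $\|y\|\le M$ and $[c,c+\xi]\subseteq[-1,1]$, then some $\tilde y\in\mathcal G(r,\xi,M)$ satisfies $\tilde y-y\in[c,c+\xi]$ on $[-\Lambda,\Lambda]^d$.

In (1) we allow every frame, together with

- $\lambda\in\mathcal G(1,\epsilon\eta,25d^2H)$;
- $P,Q\in\mathcal G(k,\delta,2Uk(25d^2)^k)$;
- at most $m$ factors $u_i\in\mathcal G(1,\delta,25d^2e^{\Delta_i})$, for integers $\Delta_i\ge0$ with $\sum_i\Delta_i\le\Delta$.

There are at most $(m+1)2^{\Delta+m}$ sequences $(\Delta_i)$. Counting coefficients therefore gives
$$\ln|\mathcal F|=O\Big(d\ln\frac{dn}{\epsilon}+k\binom{d+k}{k}\ln U+d\Delta+md\ln U\Big).\tag{4}$$
The graph size is polynomial in $n$, $U$ and $|\mathcal F|$. The running time is $K$ times such a polynomial.

### A.2. From Chains to Policies

Consider an auxiliary experiment in which $\pi$ is executed and each transition is followed by a binary *signal*. The signal is heads with probability $p(1-\chi(\theta))$. Here $p$ is an allowed bias and $\chi:\Theta\to[0,\sigma]$ is a function. Both may depend on the past and on the latest transition, and $p=0$ once $U$ heads have occurred. The policy $\pi$ ignores the signals.

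A *chain* specifies these signals. It also assigns to each history $h$ of transitions and signals a nonnegative multiple $g_h$ of a member of $\mathcal F$. We require $g_\emptyset\le1$ and, for each next transition with probability function $\ell$,
$$g_{\rm tails}\le g_h\,\ell\,(1-p+p\chi),\qquad g_{\rm heads}\le g_h\,\ell\,p(1-\chi)\qquad\text{on }\Theta.\tag{5}$$
Summing (5) shows that the functions of the children of $h$ add up to at most $g_h$. Hence
$$\Phi(\theta)=\sum_{|h|=H}G(h)\,g_h(\theta)\in[0,1].$$

**Lemma 1.** *For every chain, the $H$-step value of $\hat\pi$, averaged over the sample, is at least $\langle\Phi,1\rangle-\epsilon$.*

*Proof.* Let $a(h)$ be the maximum of $\langle g_h,\alpha_v\rangle$ over the nodes $v$ with the time, state and remaining heads budget of $h$.

Suppose that $g_h$ is a multiple of $f$. The backup at $f$ could choose the action of $\pi$. For each next state, it could choose the chain's bias $p$ and the best nodes $v,v'$ for $g_{\rm tails},g_{\rm heads}$. By (2),
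$$\beta\ge(1-p+p\chi)\alpha_v+p(1-\chi)\alpha_{v'}.$$
All vectors are nonnegative, so (5) gives
$$a(h)\ge\sum_{h'\text{ child of }h}\big[(1-\gamma)\gamma^{|h|}R(h')\langle g_{h'},1\rangle+a(h')\big],$$
where $R(h')$ is the reward of the last transition. Unroll this inequality, and use that $g_{h'}$ dominates the sum over its descendants of length $H$. The starting vector then satisfies $\langle1,\alpha\rangle\ge a(\emptyset)\ge\langle\Phi,1\rangle$.

Now fix a hypothesis. Its entry of $\alpha$ is the value of the graph when each bias $p$ is replaced by the maximizing $p'$ in (2). We have
$$\operatorname{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le\frac{(p-p')^2}{p(1-p)}\le4\sigma^2p'.$$
In the modified run, the expectation of $\sum p'$ is the expected number of heads, which is at most $U$. By the chain rule and Pinsker's inequality, the modified and actual runs are within total variation $\sqrt{2U\sigma^2}\le\epsilon$.

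Finally, each link is used at most once in a run. The sample value is thus affine in each bias, and step 3 cannot decrease it. ∎

### A.3. Regions and Frames

For a set $X$ and an affine function $y$, let $\operatorname{osc}_Xy$ and $\operatorname{mid}_Xy$ be the length and the midpoint of $y(X)$. For nonnegative $y$, define the *width*
$$w_X(y)=\frac{\max_Xy-\min_Xy}{\max_Xy+\min_Xy}.$$
It can only decrease when $X$ shrinks.

We maintain a convex region $X$, initially $\Theta$, that depends on the transitions but not on the signals. At step $t$, put $w_t=w_X(\ell_t)$. The step is a *checkpoint* if the sum of $w_i^2$ since the previous checkpoint, including $w_t^2$, exceeds $\omega^2$. Otherwise it is *ordinary*, and then $w_t\le\omega$.

At a checkpoint with history $h$, replace $X$ by
$$X\cap\{L_h\ge e^{-B}\max\nolimits_\Theta L_h\}\cap\{\ell_t\ge c_t\}.$$
The threshold $c_t\ge0$ depends only on $h$ and is chosen in A.5.

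If the new region contains no translate of $\eta\Theta$, the process *fails* and stops. Otherwise, a new *phase* begins if the volume has at least halved since the current phase began. Every surviving region has volume at least $\eta^d\operatorname{vol}\Theta$, so there are at most $J$ phases.

**Lemma 2.**

*(i) After a successful checkpoint at time $t$, we have $\sum_{i\le t}w_X(\ell_i)^2\le8Bd$. Moreover, for $\theta,\theta'\in X$ and $I\subseteq\{1,\dots,t\}$,*
$$\sum_{i\in I}\ln\frac{\ell_i(\theta)}{\ell_i(\theta')}\le2B+|I|\ln4 .$$

*(ii) If $X_0$ is the first region of the current phase, then $\operatorname{osc}_{X_0}y\le2d\operatorname{osc}_Xy$ for every affine $y$.*

*(iii) We have $\sum_tw_t^2\le W$, including a failing step. In particular, there are at most $U$ checkpoints.*

*Proof.* (i) Let $\rho_i\ge1$ be the ratio of the arithmetic to the geometric mean of $\ell_i(\theta)$ and $\ell_i(\theta')$. Then
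$$\prod_i\rho_i=\frac{L_h((\theta+\theta')/2)}{\sqrt{L_h(\theta)L_h(\theta')}}\le e^B.$$
The second claim follows from $\ell_i(\theta)/\ell_i(\theta')\le4\rho_i^2$.

For the first claim, put $a_i=\nabla\ell_i/\max_X\ell_i$ and $\Sigma=\sum_ia_ia_i^\top$. We have
$$\ln\rho_i\ge\frac12\Big(\frac{\ell_i(\theta)-\ell_i(\theta')}{\ell_i(\theta)+\ell_i(\theta')}\Big)^2\ge\frac18\big(a_i^\top(\theta-\theta')\big)^2.$$
Thus $(\theta-\theta')^\top\Sigma(\theta-\theta')\le8B$ for all $\theta,\theta'\in X$. By Cauchy–Schwarz, $w_X(\ell_i)^2\le8B\,a_i^\top\Sigma^+a_i$. These terms sum to at most $8Bd$.

(ii) We may assume that $y$ is nonconstant. The body $X_0$ contains the two cones from any level section of $y$ to the points where $y$ is extreme. So under the uniform distribution on $X_0$, the density of $y$ is at most $d/\operatorname{osc}_{X_0}y$. Hence
$$\frac12<\frac{\operatorname{vol}X}{\operatorname{vol}X_0}\le\frac{d\operatorname{osc}_Xy}{\operatorname{osc}_{X_0}y}.$$

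(iii) Consider the last successful checkpoint of a phase that does not end the phase, if there is one. Let $X_1$ be its region. By (ii), $w_{X_0}(\ell)\le4d\,w_{X_1}(\ell)$. By (i), the steps of the phase up to this checkpoint contribute at most $128Bd^3$. The remaining steps contribute at most $\omega^2+1\le2$. Sum over the phases. ∎

Call a function *basic* if it has the form $a\ell+b$ for a single transition probability $\ell$.

**Lemma 3.** *Each phase has a frame $\phi$ with $\phi(X_0)\subseteq[0,1]^d$ and the following property. Throughout the phase, any basic $y$ with $|y|\le M$ on the current region is an affine function of $\phi$ with $\|y\|\le25d^2M$.*

*Proof.* For each nonconstant $\ell$, take the shortest interval $[c,c']\supseteq\hat\ell(X_0)$ whose endpoints are multiples of $\eta$. Put $y_\ell=(\hat\ell-c)/(c'-c)$. Since $X_0$ contains a translate of $\eta\Theta$, the interval $\hat\ell(X_0)$ has length at least $\eta$. Therefore $\operatorname{osc}_{X_0}y_\ell\ge\frac13$.

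Among the gradients of the $y_\ell$, choose a basis of their span with maximum volume. Let $\phi$ consist of the corresponding functions, padded with zeros. By Cramer's rule, every $\nabla y_\ell$ has coefficients in $[-1,1]$ in this basis.

A nonconstant basic $y=ay_\ell+b$ has $|a|\le3\operatorname{osc}_{X_0}y\le12dM$, by Lemma 2(ii). So its linear coefficients have total magnitude at most $12d^2M$. Evaluating at a point of $X$ bounds the constant term by $M+12d^2M$. ∎

The *box* of a frame is $\{\theta\in\Theta:\|\phi(\theta)\|_\infty\le\Lambda\}$. On the box, the function $y$ of Lemma 3 satisfies $|y|\le\Gamma M$.

### A.4. Constructing the Chain

We maintain exact polynomials $\lambda^*,P^*,Q^*$, a list of *open* terms, and a positive constant $c$. Initially $\lambda^*=P^*=0$, the list is empty and $c=1$. The polynomial $Q^*$ starts at zero and receives the term $\|\phi\|_2^2/\Lambda^2$ whenever a phase with frame $\phi$ begins, including the first phase.

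**Ordinary steps.** Put $x=\ell_t/\operatorname{mid}_X\ell_t-1$, so that $|x|\le w_t$ on $X$. Let $p$ be the least multiple of $1/(4H)$ exceeding $w_t^2/(4\omega^2)$. Define
$$\chi=\frac{1-p}{p}\Big(\frac{e^x}{1+x}-1\Big)$$
on the box, and $\chi=0$ elsewhere.

On the box, $|x|\le\Gamma w_t\le\sqrt\sigma$ and $x^2/p\le\sigma$. For $|x|\le\frac12$ we have
$$\Big|\frac{e^x}{1+x}-1-\frac{x^2}2\Big|\le|x|^3,\qquad\Big|\ln(1+x)-x+\frac{x^2}2\Big|\le|x|^3.$$
It follows that $0\le\chi\le\sigma$. Using also $|\ln(1-\chi)+\chi|\le\chi^2$, we obtain on the box
$$(1+x)(1-p+p\chi)=(1-p)e^x,\qquad
\Big|\ln\big[(1+x)(1-\chi)\big]-x+\frac{x^2}{2p}\Big|\le3\sigma^{3/2}.\tag{6}$$
Thus a tails signal cancels the nonlinear part of the log-likelihood exactly.

After either signal, add $x$ to $\lambda^*$. On tails, multiply $c$ by $(1-p)\operatorname{mid}_X\ell_t$. On heads, multiply $c$ by $p\operatorname{mid}_X\ell_t$ and add $-x^2/(2p)-3\sigma^{3/2}$ to $P^*$.

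**Checkpoints.** Take $p=0$. Update the region, and the frame if a new phase begins. Put $\nu_t=\min_X\ell_t>0$, multiply $c$ by $\nu_t$, and declare term $t$ open.

For each open term $i$, let $\ell_i^-=\ell_i/\nu_i-\epsilon/U$. If $w_X(\ell_i^-)\le\tau$, *close* the term as follows. Put $z_i=\ell_i^-/\operatorname{mid}_X\ell_i^--1$ and multiply $c$ by $\operatorname{mid}_X\ell_i^-$. Add $z_i^k$ to $Q^*$ and $\psi(z_i)$ to $P^*$, where
$$\psi(z)=\sum_{r=1}^{k-1}\frac{(-1)^{r+1}z^r}{r}-z^k.$$
If $z^k\le\frac14$, then $|z|\le1-1/k$. The Taylor remainder is then at most $|z|^k/(k(1-|z|))\le z^k$. Hence
$$\psi(z)\le\ln(1+z)\le\psi(z)+2z^k\qquad\text{whenever }z^k\le\tfrac14.\tag{7}$$

Since $\ell_i/\nu_i\ge1$ on $X$, a term that stays open has $w_X(\ell_i)>\tau/2$. By Lemma 2(i), at most $m$ terms stay open. Define their *depths* by $\Delta_i=\lceil\ln(\max_X\ell_i/\nu_i)\rceil$.

**Abandonment.** We abandon the chain if the regions fail, if the depths of the open terms sum to more than $\Delta$, or if the $U$-th head occurs. From that point on, $g=0$ and all later biases are zero.

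**Rounding.** Call checkpoints and heads *updates*. Let $j\le2U$ be the number of updates up to time $t$. Choose grid polynomials in the current frame that satisfy, on its box,
$$\begin{aligned}
\lambda^*-\lambda&\in[t\epsilon\eta,(t+1)\epsilon\eta],& P^*-P&\in[j\delta,(j+1)\delta],\\
Q-Q^*&\in[j\delta,(j+1)\delta],&\ell_i/\nu_i-u_i&\in[j\delta,(j+1)\delta]\quad(i\text{ open}).
\end{aligned}\tag{8}$$
Between updates, only $\lambda$ is changed.

These choices exist by Lemma 3. Indeed, the regions are nested, so all earlier functions $x$, $x/\sqrt p$, $z_i$ and frame coordinates are basic and bounded by $1$ on the current region. Consequently,
$$\|\lambda^*\|\le25d^2H,\qquad\|P^*\|,\|Q^*\|\le2Uk(25d^2)^k,\qquad\|\ell_i/\nu_i\|\le25d^2e^{\Delta_i}.$$
Set $g_h=cf$, with $f$ given by (1).

**Lemma 4.** *This construction is a chain. Suppose that it is not abandoned along a history $h$ of length $H$, and that $\theta$ lies in the final region. Then $g_h(\theta)\ge e^{-7\epsilon}\tilde L_h(\theta)$, where $\tilde L_h$ is the likelihood of the transitions and signals.*

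*Proof.* By (8), $g_\emptyset\le1$. For one step, use primes for the new objects, and let $Z$ be the set in the indicator of (1). It suffices to check (5) on $Z'$.

On an ordinary step with tails, $Z'=Z$ and $\lambda'\le\lambda+x$. So (5) follows from (6).

Now consider an update and a point of $Z'$. There ${Q^*}'\le Q'\le\frac14$. The polynomial ${Q^*}'$ is a sum of nonnegative terms, one of which is $\|\phi\|_2^2/\Lambda^2$ for the old frame $\phi$. So the point lies in the old box, and both the old and the new instances of (8) apply. They give
$$Q\le Q',\qquad\lambda'-\lambda\le{\lambda^*}'-\lambda^*,\qquad P'-P\le{P^*}'-P^*,\qquad u_i'\le u_i,$$
the last for old terms that stay open. In particular, $Z'\subseteq Z$. For heads, (5) now follows from (6).

At a checkpoint, every newly closed term has $z_i^k\le\frac14$ on $Z'$. By (7), its new contribution satisfies $e^{\psi(z_i)}\operatorname{mid}_X\ell_i^-\le\ell_i^-$. For an old term this is at most $u_i$, because $(j+1)\delta\le\epsilon/U$. The new term, whether open or closed, contributes at most $\ell_t/\nu_t$. This proves (5).

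Finally, let $\theta$ lie in the final region. All frame coordinates at $\theta$ lie in $[0,1]$, and all closed terms have $|z_i(\theta)|\le\tau$. Hence
$$Q(\theta)\le dJ/\Lambda^2+U\tau^k+\epsilon/U\le\tfrac14,$$
so the indicator equals one. The contributions to $\ln(\tilde L_h(\theta)/g_h(\theta))$ are bounded as follows.

| Source | Bound |
|---|---|
| Rounding of $\lambda$ | $(H+1)\epsilon\eta=\epsilon$ |
| Rounding of $P$ | $(2U+1)\delta\le\epsilon$ |
| Heads, by (6) | $6U\sigma^{3/2}\le\epsilon$ |
| Closed terms, by (7) | $2U\tau^k=2\epsilon$ |
| Lowering each $\ell_i/\nu_i\ge1$ by at most $\epsilon/U$ | $-U\ln(1-\epsilon/U)\le2\epsilon$ |

The total is at most $7\epsilon$. ∎

### A.5. The True Parameter Survives

Draw $\theta$ from $b^0$ and run the auxiliary experiment. We show that the hypotheses of Lemma 4 hold with probability at least $1-5\epsilon$.

The expected number of heads is at most $W/(4\omega^2)+\frac14\le\epsilon U$. So $U$ heads occur with probability at most $\epsilon$.

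Let $\Theta_\theta=(1-\eta)\theta+\eta\Theta$. On this set, every transition probability is at least $(1-\eta)$ times its value at $\theta$. Thus $L_h\ge L_h(\theta)/e$ there. Writing $\bar L_h$ for the uniform average of $L_h$ over $\Theta$, we also obtain
$$\max\nolimits_\Theta L_h\le e\,\eta^{-d}\bar L_h.\tag{9}$$

Call $\theta$ *safe* if, at every checkpoint,
$$L_h(\theta)\ge e^{1-B}\max L_h\qquad\text{and}\qquad\ell_t(\theta)\ge2c_t.$$
If $\theta$ is safe, every region contains $\Theta_\theta$. The regions then never fail, and they contain $\theta$. It remains to control safety and depth.

**Priors with a density.** Take $c_t=0$ and $\Delta=m(2B+3)$. By Lemma 2(i), every depth is at most $2B+3$, so the budget is never exceeded.

First suppose that the prior is uniform. Normalize $L=L_h$ to have maximum $1$, attained at $\theta_0$. Log-concavity gives $L((\theta+\theta_0)/2)\ge\sqrt{L(\theta)}$, and so $\int L\ge2^{-d}\int\sqrt L$. The posterior expectation of $L^{-1/2}$ is therefore at most $2^d$. By Markov's inequality, the posterior probability of $L<e^{1-B}$ is at most $2^de^{(1-B)/2}$.

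Whether a step is a checkpoint is determined by the history, and there are at most $U$ checkpoints. So $\theta$ is unsafe with probability at most $U2^de^{(1-B)/2}$.

Under the prior in (a), the probability is at most $\epsilon+DU2^de^{(1-B)/2}$. By (3), this is at most $2\epsilon$ for
$$B=c_0\big(d+\ln(D/\epsilon)+\ln\ln H\big),$$
where $c_0$ is a large absolute constant.

**Arbitrary priors.** Write $h_t$ for the first $t$ transitions and $b^0(L)=\int L\,db^0$. Let $q_t=b^0(L_{h_t})/b^0(L_{h_{t-1}})$ be the predictive probability of the $t$-th transition. On histories of prior probability zero, take $c_t=0$. Otherwise take
$$c_t=\frac{\epsilon q_t}{2U},\qquad B=2+d\ln(H+1)+\ln\frac1\epsilon,\qquad\Delta=5B+m\ln\frac{400(d+1)U}{\epsilon}.$$
Each of the following four events has probability at least $1-\epsilon$.

1. *For all $t$, $\bar L_{h_t}\le L_{h_t}(\theta)/\epsilon$.* Given $\theta$, the ratio $\bar L_{h_t}/L_{h_t}(\theta)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality.

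2. *At every checkpoint, $\ell_t(\theta)\ge\epsilon q_t/U$.* Given $h_{t-1}$, a particular transition occurs and violates this inequality with probability at most $\epsilon/U$ times its predictive probability. Summing over checkpoint transitions and over time gives at most $\epsilon/U$ times the expected number of checkpoints.

3. *$\bar L_{h_H}\le b^0(L_{h_H})/\epsilon$.* The ratio $\bar L_{h_H}/b^0(L_{h_H})$ has expectation at most $1$.

4. *$\prod_{t\le H}\max\{\sqrt{q_t/\ell_t(\theta)},\frac14\}\le1/\epsilon$.* Given $\theta$ and the past, each factor has expectation at most $\sum_{s'}\max\{\sqrt{q\ell},\ell/4\}\le\sum_{s'}(q+\ell)/2=1$.

Events 1 and 2, together with (9), make $\theta$ safe. Event 3 and (9) give $\prod_t\ell_t(\theta)/q_t\le e^B$. Squaring the inequality in event 4 then yields
$$\sum_t\Big(\ln\frac{\ell_t(\theta)}{16q_t}\Big)_+\le B+2\ln\frac1\epsilon\le3B.\tag{10}$$

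At a checkpoint, let $\bar\theta$ be the centroid of $X$. Minkowski's centroid inequality states that a nonnegative affine function on a convex body in $\mathbb R^d$ is at most $d+1$ times its value at the centroid. Since $\nu_i\ge c_i$, each open term satisfies
$$\Delta_i\le1+\ln(d+1)+\ln\frac{\ell_i(\bar\theta)}{\ell_i(\theta)}+\ln\frac{\ell_i(\theta)}{16q_i}+\ln\frac{32U}{\epsilon}.$$
Sum over the at most $m$ open terms, using Lemma 2(i) and (10). The total is at most $\Delta$, as required.

### A.6. Completing the Proof

By Lemma 4 and A.5,
$$\int\Phi\,db^0\ge V_H^\star-12\epsilon.$$

To pass between the prior and the sample, use the seminorm $\max_{s,a}\sum_{s'}|\ell_{sas'}(\theta)-\ell_{sas'}(\theta')|$. The set $\Theta$ has diameter at most $2$ in it. The volumetric covering bound partitions $\Theta$ into $N\le(5H/\epsilon)^d$ cells of diameter at most $2\epsilon/H$. Within a cell, the $H$-step value of any policy varies by at most $\epsilon$.

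Take $K=\lceil(N+\ln(2/\zeta))/\epsilon^2\rceil$. Apply Hoeffding's inequality to all $2^N$ unions of cells. Except with probability $\zeta/2$, the empirical distribution of cells is within total variation $\epsilon$ of the true one. The sample value and the prior value of every policy then differ by at most $2\epsilon$.

The chain does not depend on the sample. So, except with probability $\zeta/2$, we also have $\langle\Phi,1\rangle\ge\int\Phi\,db^0-\epsilon$. Lemma 1 now gives
$$V_{\hat\pi}\ge V_H^\star-16\epsilon\ge V_{\pi^\star}-17\epsilon.$$

It remains to evaluate (4).

For (a), take $k=24$. By (3), $m\le\sqrt{\ln H}\operatorname{poly}(B,d,1/\epsilon)$. The last three terms of (4) are therefore at most
$$(\ln H)^{2/3}\operatorname{poly}(d,1/\epsilon,\ln D)\le\ln H+\operatorname{poly}(d,1/\epsilon,\ln D),$$
by Young's inequality.

For (c), take $k=24$ with the parameters for arbitrary priors. The same three terms are $\operatorname{poly}(d,1/\epsilon,\ln H)$.

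For (b), take $k=2\lceil\ln(U/\epsilon)\rceil$, so that $m=O(Bd)$. If $\ln H<d/\epsilon$, the three terms are bounded by a function of $d$ and $\epsilon$. Otherwise $B=O(d\ln H)$ and $\ln U=O(\ln\ln H)$, and they total
$$O(d^3\ln H\ln\ln H)+\big(O(\ln\ln H)\big)^{d+2}.$$
The second summand is at most $\ln H$ plus a function of $d$. ∎

## B. Proof of Theorem 2

Let $b=d-r\ge d/2$, write $\theta=(u,v)\in[-1,1]^r\times[-1,1]^b$, and put $\rho=1/(10^4drq)$.

To *measure* an affine function $y$ with values in $[-2,2]$, the environment tosses a coin of bias $\frac12+\frac y4$ repeatedly. It keeps the number of tosses and the number of heads in its state. With $\Theta_d(q^2)$ tosses, the resulting estimate has error at most $\rho$, except with probability $1/(100(d+1))$.

**The model.** The environment runs through four stages.

1. For $i=1,\dots,b$, it draws $M_i$ uniformly from $\{1,\dots,q\}^r/(100drq)$ and displays it in the state. It measures $z_i=v_i+M_i^\top u$, and then discards $M_i$ and the counts.
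2. It passes through a single state $s_*$.
3. It measures each coordinate of $u$ in turn, discarding the counts after each. It then displays a uniformly random index $i\le b$. The agent chooses a multiple $g$ of $\rho$ in $[-2,2]$.
4. It measures $v_i$. If the estimate is within $4\rho$ of $g$, it enters an absorbing state with reward $1$. Otherwise it enters an absorbing state with reward $0$.

All other rewards are zero, and actions have no other effect. The transitions are affine in $\theta$. We have $|S|=O_d(q^{r+4})$ and $|A|=O_d(q)$, and the stages take $T_0=\Theta_d(q^2)$ steps. Set $\gamma=1-1/(100T_0)$.

An agent that remembers everything can round the estimate $\hat z_i-M_i^\top\hat u$. It succeeds whenever all $d+1$ measurements are accurate, so $V_{\pi^\star}\ge0.98$. A policy graph $\pi$ with regret at most $\frac14$ therefore succeeds with probability at least $0.73$. It must achieve $|g-v_i|\le5\rho$ with probability at least $0.72$.

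**A change of measure.** Given $M$ and $u$, the vector $z$ is uniform on a cube shifted by at most $1/(100d)$ in each coordinate. Replace it by an independent uniform vector on $[-1,1]^b$. This changes probabilities by at most $0.01$, so the event
$$|g-z_i+M_i^\top u|\le5\rho\tag{11}$$
still has probability at least $0.7$.

Let $Y$ be the node of $\pi$ at $s_*$. In the modified experiment, $(M,z,Y)$ is independent of $u$, of the tosses in stage 3, and of $i$. The guess $g$ is a function of $Y$, those tosses, and $i$.

**Counting nodes.** Fix a node, an index $i$ and a value $z_i$. Call a possible row $M_i$ *good* if (11) holds for it with probability at least $0.6$ over $u$ and the tosses.

There is at most one good row. Two good rows $M_i\ne M_i'$ would satisfy $|(M_i-M_i')^\top u|\le10\rho$ with probability at least $0.2$. But they differ by at least $1/(100drq)$ in some coordinate, so this probability is at most $10\rho\cdot100drq=0.1$.

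Since (11) has probability at least $0.7$, the expected fraction of rows of $M$ that are good for $Y$ is at least $\frac14$. With probability at least $\frac18$, then, at least $b/8$ rows are good.

For a fixed node and fixed $z$, the rows are independent and uniform, so this event has probability at most $2^bq^{-rb/8}$. A union bound over the nodes gives
$$|\pi|\ \ge\ 2^{-b-3}q^{rb/8}\ =\ \Omega_d\big(q^{rd/16}\big).\qquad∎$$
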